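# GLOBAL MINIMIZATION OF HÖLDER FUNCTIONS WITHOUT A RELIABILITY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A function on $[0,1]^d$ is to be minimized under a Hölder condition with known exponent $1/N$ and unknown constant $h$. For $d=1$, Lera and Sergeyev proved that their adaptive methods determine all global minimizers once a reliability parameter exceeds a threshold depending on the function. We give an algorithm that determines all global minimizers with no such parameter, and we bound its number of trials. Let $m\ge h$, $0<\varepsilon<m$, $D=Nd>1$ and $W=(m/\varepsilon)^D$. Suppose that some $n$ trials suffice to prove $\varepsilon$-optimality under the constant $m$. Without being told $m$, $n$ or $\varepsilon$, the algorithm collects such a proof in $O(\min\{W,\,Dn^{1/D}W^{1-1/D}\})$ trials, uniformly in $N$ when $D\ge2$. For $n\ge2$, on an interval or in the maximum norm, this order is optimal in the worst case, even among randomized algorithms that are told $m$, $n$ and $\varepsilon$. If $d=1$ and $N\in[2,3]$ is withheld as well, a logarithmic factor must be lost.

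*AMS subject classification:* 65K05, 90C26, 90C60.

*Key words:* Global optimization, Hölder functions, unknown constant, certificates, lower bounds.

## 1 Introduction

The subject of this paper is the problem

$$f^*=\min\{f(x):\ x\in X\},\qquad X=[0,1]^d, \tag{1.1}$$

for a function $f$ such that

$$|f(x)-f(y)|\le h\|x-y\|^{1/N},\qquad x,y\in X. \tag{1.2}$$

Here $N\ge1$ is a known real number, and the norm is scaled so that $X$ has diameter 1. The function is accessible only through evaluations, called *trials*. For $d=1$ this is, after rescaling, the problem of Lera and Sergeyev [9]. We write $X^*$ for the set of global minimizers, $\alpha=1/N$ and $D=Nd$. A point $x$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

A finite nonempty set $P$ of trial points and a number $m>0$ define

$$z(P)=\min_{y\in P}f(y),\qquad L_{m,P}(x)=\max_{y\in P}\{f(y)-m\|x-y\|^\alpha\}.$$

If $m\ge h$, then $L_{m,P}\le f$. We call $P$ an *$(m,\varepsilon)$-certificate* if $L_{m,P}\ge z(P)-\varepsilon$ on $X$. The least size $n=n(f,m,\varepsilon)$ of a certificate is the classical yardstick for the problem: it is the cost of proving $\varepsilon$-optimality for a method that knows in advance where to look.

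Earlier work treats two situations:

i) a bound $m\ge h$ is supplied to the method;

ii) no such bound is supplied.

In situation i), for $d=N=1$, Piyavskii's method [14] needs $O(n)$ trials. This was shown by Danilin [4] and sharpened by Hansen, Jaumard and Lu [6]. Convergent extensions to $N>1$ were given in [5] and in [9, Algorithm 2.1]. For $N=1$ and any $d$, the cost of a certificate is $O(m^d\int_X(f-f^*+\varepsilon)^{-d})$, see [1], [3]. In the maximum norm, Zhao [17] has shown that this integral is also a lower bound, up to a factor of order $(1-h/m)^{1-d}$ when $d\ge2$. At $m=h$ the comparison breaks down [1, Proposition 3].

In situation ii), Algorithms 2.2 and 2.3 of [9] estimate the constant from the trials and multiply the estimate by a reliability parameter $r$, following Strongin (see [16]). The main result, [9, Theorem 3.8], says that each $f$ has a threshold $r^*$ beyond which all global minimizers are determined. The threshold is not known to the user, and no rate is given. Methods that consider all constants at once [7], [10], [13], [2], or mix estimation with uniform sampling [11], need no threshold. The best guarantees of this kind known to us are those of SequOOL [2]. They lose logarithmic factors against a method that knows the constant, and lose two such factors when the number of nearly optimal cells grows geometrically with the depth.

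We show that, in the worst case for a given $n$, nothing need be lost. Put

$$W=(m/\varepsilon)^D,\qquad \Psi=\Psi(n,W)=\min\{W,\ D\,n^{1/D}W^{1-1/D}\}. \tag{1.3}$$

The number $W$ is the order of the cost of a uniform grid. For $D>1$, a single run of our algorithm gives a certificate and encloses $X^*$ after $O(\Psi)$ trials, simultaneously for all $m\ge h$ and $0<\varepsilon<m$. For $d=1$ and $N\ge2$ the implied constant is absolute, so the result covers the large values of $N$ that motivated [9]. In the maximum norm, and in particular on an interval, the order $\Psi$ cannot be improved for any $n\ge2$, even in situation i).

The result follows from a bound for each individual function, in which the logarithmic price of adaptation multiplies only the size of the certificate. The new ingredient is Lemma 3.4. It says that at each scale either the trials already reveal a quarter of the constant $m$, or the number of promising cells is $O(n)$.

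The algorithm is described in Section 2, and its convergence and cost are established in Section 3. Section 4 contains the lower bounds, and Section 5 some closing remarks.

## 2 The algorithm

A *cell of depth $j$* is one of the $2^{jd}$ closed dyadic cubes of side $2^{-j}$ in $X$. It has diameter $2^{-j}$ and $2^d$ children. The value of $f$ at the centre of a cell $Q$ is denoted by $z_Q$. We put

$$\omega_j=2^{-j/N},\qquad \Lambda(t)=t(\log_2t)^2 .$$

Thus $f$ varies by at most $h\omega_j$ on a cell of depth $j$. The search proceeds in stages $p=0,1,2,\dots$

**Estimate and Quota algorithm - EQ -.**

STEP 0. Set $p=0$.

STEP 1. Begin stage $p$. Set $K=2^{pd}$ and $j=p$, and let $A_p$ consist of all cells of depth $p$.

STEP 2. Execute trials at those centres of cells of $A_j$ that have not yet been tried.

STEP 3. With $P$ the set of all trial points so far, compute $z=z(P)$ and

$$H=\max\left\{\frac{|f(x)-f(y)|}{\|x-y\|^\alpha}:\ x,y\in P,\ x\ne y\right\}, \tag{2.1}$$

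where $H=0$ if $|P|=1$.

STEP 4. Let $B_j$ be the set of cells of $A_j$ chosen by at least one of two rules:

(a) choose every $Q$ with $z_Q-12H\omega_j\le z$;

(b) choose the $q_j=\lfloor K/\Lambda(j-p+2)\rfloor$ cells with the smallest $z_Q$, breaking ties in any fixed way, or all cells if $|A_j|<q_j$.

STEP 5. If $B_j$ is empty or $|B_p|+\dots+|B_j|>3K$, increase $p$ by one and go to STEP 1. Otherwise let $A_{j+1}$ consist of the children of the cells of $B_j$, increase $j$ by one and go to STEP 2.

Both rules have precedents. Rule (a) is a test on an estimated lower bound, as in [9], [16], with the reliability parameter fixed at 12 for all functions. The estimate (2.1) uses all pairs of points, as in [11], whereas [9] uses only neighbours. Rule (b) adapts the depthwise quota of SequOOL [2], with the depth counted from that of the initial grid. As in [9], no equation of degree $N$ has to be solved.

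Stage $p$ is finite and takes at most $(1+3\cdot2^d)2^{pd}$ trials. Hence

$$\text{stages }0,\dots,p\text{ take at most }2^{d+3}\,2^{pd}\text{ trials}. \tag{2.2}$$

Grouping the integers $t\ge2$ between consecutive powers of two gives $\sum_{t\ge2}1/\Lambda(t)\le\sum_{i\ge1}i^{-2}<2$. So in each stage

$$\sum_{j\ge p}q_j\le2K. \tag{2.3}$$

The algorithm has no stopping rule of its own. A user who trusts some bound $m$ may stop it when the trial points form an $(m,\varepsilon)$-certificate. The choice of $m$ does not affect the run.

## 3 Convergence properties

Fix $m\ge h$ and $0<\varepsilon<m$, and let $n=n(f,m,\varepsilon)$. Let $P_k$ be the set of the first $k$ trial points. For any $P$, the set

$$E_m(P)=\{x\in X:\ L_{m,P}(x)\le z(P)\}$$

contains $X^*$, because $L_{m,P}\le f$.

DEFINITION 3.1. *The number $T=T(f,m,\varepsilon)$ is the least $k$ such that $P_k$ is an $(m,\varepsilon)$-certificate and every point of $E_m(P_k)$ is $3\varepsilon$-optimal.*

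Both properties persist for $k\ge T$, since new trials can only raise $L_{m,P}$ and lower $z(P)$.

Put $J=\lceil N\log_2(m/\varepsilon)\rceil\ge1$, so that

$$m\omega_J\le\varepsilon<m\omega_j\quad(j<J),\qquad 2^{(J-1)d}<W\le2^{Jd}. \tag{3.1}$$

Let $\nu_j$ be the number of cells $Q$ of depth $j$ with $z_Q\le f^*+13m\omega_j$, and let

$$S=\nu_0+\dots+\nu_{J-1}\ge1 .$$

Sums of this kind are the usual bounds for methods that know the constant [13], [1]; see also Proposition 3.7.

Let $v$ be the volume of the unit ball. This ball contains $[-1,1]^d$, so $v\ge2^d$, with equality in the maximum norm. When $D\ge2$, the letter $C$ denotes constants depending only on $d$ and $v$. When $1<D<2$, which forces $d=1$, they may depend on $N$.

We begin with a geometric fact. Its Euclidean form can be found in [12, Lemma 3.1], and the argument by star-shaped regions goes back to Kneser [8].

LEMMA 3.1. *For finitely many closed balls $B(c_i,R_i)$ and $0<\kappa\le1$,*

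$$\operatorname{vol}\bigcup_iB(c_i,\kappa R_i)\ \ge\ \kappa^d\operatorname{vol}\bigcup_iB(c_i,R_i).$$

PROOF. Let $i(x)$ be the least index minimizing $\|x-c_i\|-R_i$. Moving from $x$ a distance $t$ towards $c_{i(x)}$ lowers this minimal expression by $t$ and each of the others by at most $t$. So $i(\cdot)$ is constant on the segment from $x$ to $c_{i(x)}$.

Split the larger union into Borel sets $U_i$ according to the value of $i(x)$. Then $U_i\subset B(c_i,R_i)$. The sets $c_i+\kappa(U_i-c_i)$ are therefore disjoint, lie in the smaller union, and have volumes $\kappa^d\operatorname{vol}U_i$. □

The next lemma shows that a short certificate forces the sublevel sets to be thin.

LEMMA 3.2. *For every $t>0$,*

$$\operatorname{vol}\{x\in X:\ f(x)-f^*+\varepsilon\le mt\}\le(1+2^d)\,v\,D\,t\,n^{1/D}.$$

PROOF. Dividing $f$ and $\varepsilon$ by $m$, assume $m=1$. Put $g=f-f^*+\varepsilon$ and $Z=\{g\le t\}$. Let $P=\{c_1,\dots,c_n\}$ be a certificate. Since $L_{1,P}\ge f^*-\varepsilon$ and $X$ has diameter 1, the balls $B(c_i,R_i)$ with $R_i=\min\{1,g(c_i)^N\}$ cover $X$.

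For $x\in Z$ and every $i$, condition (1.2) gives $\|x-c_i\|^\alpha\ge R_i^\alpha-t$. By Bernoulli's inequality,

$$\|x-c_i\|\ge R_i(1-NtR_i^{-\alpha}). \tag{3.2}$$

Put $\sigma=n^{-1/d}$, so that $\sigma^{-\alpha}=n^{1/D}$. If $R_i\le\sigma$, then by (3.2) the part of $Z$ in the $i$-th ball has volume at most

$$vR_i^d\cdot dNtR_i^{-\alpha}\le vDt\,\sigma^{d-\alpha}.$$

All such balls together contribute at most $vDtn^{1/D}$.

Let $U$ be the union of the balls with $R_i>\sigma$. It lies in a ball of radius 2, so $\operatorname{vol}U\le2^dv$. Put $\theta=Ntn^{1/D}$. If $\theta<1$, then by (3.2) the set $Z$ avoids the interiors of these balls shrunk by the factor $1-\theta$. Lemma 3.1 gives

$$\operatorname{vol}(Z\cap U)\le\bigl(1-(1-\theta)^d\bigr)\operatorname{vol}U\le d\theta\,2^dv .$$

For $\theta\ge1$ the last bound is trivial. Adding the two contributions proves the lemma. □

COROLLARY 3.3. *If $D>1$, then $S\le C\Psi$.*

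PROOF. By (3.1), a cell counted in $\nu_j$, $j<J$, lies in the set $\{f-f^*+\varepsilon\le15m\omega_j\}$. Hence

$$\nu_j\le15(1+2^d)\,vDn^{1/D}\,2^{j(d-\alpha)} .$$

These bounds form a geometric progression with ratio $2^{d-\alpha}>1$, and the ratio is at least $\sqrt2$ when $D\ge2$. Since $2^{(J-1)(d-\alpha)}\le W^{1-1/D}$, we get $S\le CDn^{1/D}W^{1-1/D}$. Also $S\le\sum_{j<J}2^{jd}\le2W$. □

Call a cell $Q$ of depth $j$ *low* if $\min_Qf\le f^*+2m\omega_j$. A cell meeting $X^*$ is low, and the parent of a low cell is low. Every low cell satisfies

$$z_Q\le f^*+3m\omega_j . \tag{3.3}$$

We now show that whenever the estimate (2.1) is too small for rule (a), only few cells are left for rule (b) to catch.

LEMMA 3.4. *Suppose that stage $p$ has completed STEP 3 at a depth $j<J$, and that $B_i$ contained all low cells of depth $i$ for $p\le i<j$. If $H<m/4$, then at most $2^dv\,14^Dn$ cells of $A_j$ satisfy (3.3).*

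PROOF. Assume $m=1$ and $f^*=0$. Let $x$ be the centre of such a cell, so that $f(x)\le3\omega_j$. Fix a certificate of size $n$. It contains a point $c$ with

$$\|x-c\|^\alpha\le f(c)+\varepsilon\le f(c)+\omega_j .$$

The point $c$ need not have been tried, so we look for a trial point to stand in for it. Let $i\in[p,j]$ be the largest depth at which some cell $Q\in A_i$ contains $c$. It exists because $A_p$ covers $X$. Let $y$ be the centre of $Q$, and put $u=f(y)\ge0$.

If $i<j$, then $Q\notin B_i$, so $Q$ is not low and $u>2\omega_i$. Thus $\omega_i\le\omega_j+u/2$, whether $i<j$ or $i=j$. Since $f(c)\le u+\omega_i$, we obtain

$$\|x-c\|^\alpha\le\tfrac32u+2\omega_j,\qquad \|x-y\|^\alpha\le\|x-c\|^\alpha+\omega_i\le2u+3\omega_j . \tag{3.4}$$

Both $x$ and $y$ are trial points, so

$$u-3\omega_j\le f(y)-f(x)\le H\|x-y\|^\alpha\le\tfrac14(2u+3\omega_j).$$

This gives $u\le\frac{15}2\omega_j$, and then (3.4) gives $\|x-c\|^\alpha\le14\omega_j$, that is, $\|x-c\|\le14^N2^{-j}$.

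The cell with centre $x$ therefore lies in one of $n$ fixed balls of radius $2\cdot14^N2^{-j}$. By comparison of volumes, each of these balls contains at most $2^dv\,14^D$ cells of depth $j$. □

We can now prove the main result.

THEOREM 3.5. *Let $f$ satisfy (1.2) with $N\ge1$, and let $m\ge h$ and $0<\varepsilon<m$. Put*

$$\mu=\min\{S,\ 2^dv\,14^Dn\},\qquad \ell=2+\log_2(1+W/\mu).$$

*Then the algorithm EQ satisfies*

$$T\le2^{2d+3}\min\{W,\ S+\mu\,\ell\,(\log_2\ell)^2\}. \tag{3.5}$$

*If $D>1$, then moreover*

$$T\le C\min\{W,\ D\,n^{1/D}W^{1-1/D}\}, \tag{3.6}$$

*where $C$ depends only on $d$ and the norm if $D\ge2$, and only on $N$ if $1<D<2$.*

PROOF. Let $K_0>1$ be the minimum in (3.5), and let $p$ be the least integer with $K=2^{pd}\ge K_0$. Then $K\le2^dK_0$, and $p\le J$ by (3.1). We claim that stage $p$ reaches depth $J$, and that $B_j$ contains all low cells of depth $j$ for $p\le j<J$.

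For $p=J$ there is nothing to prove, so let $p<J$. Then $K<W$, and therefore $K\ge S+\mu\Lambda(\ell)$. In particular $2^{(J-1-p)d}<W/K\le W/\mu$, whence $J-p+1\le\ell$. It follows that

$$q_j\ge\lfloor\mu\rfloor,\qquad p\le j<J. \tag{3.7}$$

We use induction on $j$. Suppose that the stage has reached a depth $j<J$ and has chosen all low cells at the earlier depths. Then $A_j$ contains all low cells of depth $j$. One of them meets $X^*$, so at STEP 3

$$f^*\le z\le f^*+m\omega_j . \tag{3.8}$$

If $H\ge m/4$, then (3.3) and (3.8) show that rule (a) chooses every low cell. If $H<m/4$, the number of cells of $A_j$ satisfying (3.3) is at most $\mu$, by Lemma 3.4 and because $\nu_j\le S$. These cells have smaller values than all other cells of $A_j$. By (3.7), rule (b) chooses all of them. In both cases $B_j$ contains all low cells, and so is not empty.

On the other hand, $H\le h\le m$. By (3.8), rule (a) chooses only cells with $z_Q\le f^*+13m\omega_j$. Hence $|B_j|\le\nu_j+q_j$, and the same was true at the earlier depths. By (2.3),

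$$|B_p|+\dots+|B_j|\le S+2K\le3K .$$

So the stage goes on to depth $j+1$, and the claim is proved.

Let $P$ be the set of trial points after STEP 2 at depth $J$. Some cell of $A_J$ meets $X^*$, so $z(P)\le f^*+m\omega_J\le f^*+\varepsilon$. Given $x\in X$, take the largest $i\le J$ for which some $Q\in A_i$ contains $x$. Then $L_{m,P}(x)\ge z_Q-m\omega_i$. If $i<J$, the cell $Q$ is not low, and

$$L_{m,P}(x)>f^*+m\omega_i\ge z(P).$$

If $i=J$, then

$$L_{m,P}(x)\ge z_Q-\varepsilon\ge\max\{z(P)-\varepsilon,\ f(x)-2\varepsilon\}.$$

Thus $P$ is a certificate. A point $x\in E_m(P)$ must have $i=J$, so $f(x)\le z(P)+2\varepsilon\le f^*+3\varepsilon$. Now (2.2) gives (3.5).

Let $D>1$. If $\mu\ge W$, then $W\le\mu^{1/D}W^{1-1/D}$. If $\mu<W$, then $\Lambda(\ell)\le C(W/\mu)^{1-1/D}$, and here $C$ is absolute when $D\ge2$, since the exponent is then at least $1/2$. In either case

$$K_0\le S+C\mu^{1/D}W^{1-1/D}.$$

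Finally $\mu^{1/D}\le14\cdot2^dv\,n^{1/D}$, so the factor $14^D$ disappears. Corollary 3.3 and the bound $K_0\le W$ now give (3.6). □

The following consequence replaces the threshold $r^*$ of [9, Theorem 3.8] by one rule valid for all functions.

COROLLARY 3.6. *Put $m_k=\ln(k+1)$ and $E^k=E_{m_k}(P_k)$. For every $f$ satisfying (1.2), the sets $E^k$ contain $X^*$ for all large $k$ and converge to $X^*$ in the Hausdorff distance.*

PROOF. Let $k>2^{2d+3}$ be so large that $m_k\ge h$, and put $\varepsilon_k=m_k(2^{2d+3}/k)^{1/D}$. By (3.5), $T(f,m_k,\varepsilon_k)\le k$. Hence $X^*\subset E^k\subset\{f\le f^*+3\varepsilon_k\}$. Since $\varepsilon_k\to0$, the assertion follows from the continuity of $f$ and the compactness of $X$. □

The minimizers are identified here by the sets $E^k$, whereas in [9] they are the limit points of the trial sequence. Our trial sequence is dense, and by a standard argument [15] this cannot be avoided. If a deterministic method leaves a ball untried, a deep Hölder well can be placed in that ball without changing the run.

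We end this section by applying the same count to Algorithm 2.1 of [9], which is given the constant.

PROPOSITION 3.7. *Let $d=1$ and $N>1$. Run [9, Algorithm 2.1] with the working constant $m\ge h$ and without its stopping test. Its trial points form an $(m,\varepsilon)$-certificate after at most $2+2S\le C\Psi$ trials.*

PROOF. That method starts from the points $0$ and $1$. For neighbouring trial points $x',x''$ at distance $\Delta$ with $f(x')\le f(x'')$, put $u=(f(x'')-f(x'))/(m\Delta^\alpha)\in[0,1]$. The candidate point $y$ lies between them at distance $\delta=\Delta(1-u)/2$ from $x'$, and the characteristic of the interval is

$$M=\min\{f(x')-m\delta^\alpha,\ f(x'')-m(\Delta-\delta)^\alpha\}.$$

The next trial is the candidate of an interval with least $M$.

The function $(\frac{1+u}2)^\alpha-(\frac{1-u}2)^\alpha$ is convex on $[0,1]$ with end values 0 and 1, so it is at most $u$. Therefore $M=f(x')-m\delta^\alpha$. Also $M\le L_{m,P}$ throughout the interval. While $P$ is not a certificate, the selected interval thus has $M\le f^*$ and $M<z(P)-\varepsilon$. It follows that $m\delta^\alpha>\varepsilon$ and $f(y)\le f^*+2m\delta^\alpha$.

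Assign this trial to the depth $j$ with $2^{-j-1}<\delta\le2^{-j}$. Then $j<J$, and $y$ lies in a cell counted in $\nu_j$. Since $y$ is at distance at least $\delta$ from all earlier points, trials assigned to depth $j$ are more than $2^{-j-1}$ apart. So at most two of them lie in one cell of depth $j$. Summing over $j$ and using Corollary 3.3 completes the proof. □

## 4 Lower bounds

In this section algorithms may be randomized, and they are only asked to find an $\varepsilon$-optimal point, without certifying it. We use the classical device of hiding a narrow well. The background function in the first proof is a Hölder relative of the examples in [1, Proposition 3] and [17, Theorem 5].

THEOREM 4.1. *Let the norm be the maximum norm, $N\ge1$, $0<\varepsilon<m$, and let $n\ge2$ be an integer. Consider the functions that satisfy (1.2) with constant $m$ and have an $(m,\varepsilon)$-certificate of at most $n$ points. Suppose that an algorithm, which may depend on $N,m,n,\varepsilon$, makes $k$ trials and outputs an $\varepsilon$-optimal point with probability at least $1/2$ for each such function. Then*

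$$k+1\ge4^{-d-1}\,\Psi(n,W).$$

PROOF. Assume $m=1$. Put $b=\lfloor(n-1)^{1/d}\rfloor$ and $R=1/(2b)$, and note that $(2b)^d\ge(b+1)^d\ge n$. Divide $X$ into $b^d$ cubes of side $2R$. Let $\rho(x)\le R$ be the distance from $x$ to the nearest of their centres, and set

$$\varphi=R^\alpha-\rho^\alpha\ge0,\qquad Y=\{x\in X:\ \varphi(x)\le\varepsilon\}.$$

Since $\varepsilon R^{-\alpha}\ge(n/W)^{1/D}$, we have

$$\operatorname{vol}Y=1-(1-\varepsilon R^{-\alpha})_+^D\ge1-e^{-D(n/W)^{1/D}}\ge\frac{\Psi}{2W}. \tag{4.1}$$

Put $\tau=(1+2^\alpha)\varepsilon$, and for $y\in Y$ define

$$F=\max\{\varphi,\tau\},\qquad f_y(x)=\max\bigl\{\varphi(x),\ \min\{\tau,\ \varepsilon+\|x-y\|^\alpha\}\bigr\}.$$

Each $f_y$ satisfies (1.2) with constant 1 and has minimum $f_y(y)=\varepsilon$. Let $P$ consist of $y$ and the $b^d$ centres. For $f_y$ we have $L_{1,P}\ge\varphi\ge0=z(P)-\varepsilon$, so $P$ is a certificate of at most $n$ points. If $\|x-y\|\ge2\varepsilon^N$, then $f_y(x)=F(x)>2\varepsilon$, and $x$ is not $\varepsilon$-optimal.

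Fix the random choices of the algorithm and run it on $F$. Its trials and its output form $k+1$ points. Unless $y$ is within $2\varepsilon^N$ of one of them, the run on $f_y$ is identical and fails. A ball of this radius has volume $4^d/W$. For $y$ uniform in $Y$, the probability of success is therefore at most $2(k+1)4^d/\Psi$, by (4.1). Averaging over the random choices shows that this number is at least $1/2$. □

Thus, on these classes and for $D>1$, the algorithm EQ is within a constant factor of every algorithm that is told $m$, $n$ and $\varepsilon$. For $d=1$ and $N\ge2$ the factor is absolute. The case $d=1$, $n=2$ also shows that the $O(n)$ bound of [4], [6] holds for no algorithm once $N>1$.

We next show that the second term in (3.5) cannot be dropped, and that (3.6) requires knowledge of $N$. An *instance* is a quadruple $(f,N,m,\varepsilon)$ as in Theorem 3.5. An algorithm *needs more than $k$ trials* on it if, with probability greater than $1/2$, none of its first $k$ trial points is $\varepsilon$-optimal.

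THEOREM 4.2. *Let $d=1$, and consider an algorithm that is told neither $m$ nor $\varepsilon$.*

*(i) Let $N\ge2$ be fixed and known. For every integer $s\ge6$ there is an instance on which the algorithm needs more than $c_N(sS+\mu\ell)$ trials, where $c_N>0$ depends only on $N$.*

*(ii) Suppose that the algorithm is not told $N$ either. Then there are instances with $2\le N\le3$, $n\le2$ and arbitrarily large $\Psi$ on which it needs more than $c\,\Psi\log_2\Psi$ trials, where $c>0$ is absolute.*

PROOF. Both parts use one construction. Fix $s\ge6$ and $G\ge4^s$. Draw $l$ uniformly from $\{s,\dots,2s\}$, put $\varepsilon=2^{-l}$, and draw $y$ uniformly from $[\varepsilon/2,\varepsilon]$. Let $N\ge2$ and $m$ be chosen, depending on $l$ and $y$, so that

$$m(1-y)^\alpha\ge1+2\varepsilon,\qquad \delta:=(4\varepsilon/m)^N\le64\varepsilon/G. \tag{4.2}$$

Then $m\ge1$ and $\delta\le\varepsilon/4$. The function

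$$f(x)=\min\{x,\ m|x-y|^\alpha-2\varepsilon\}$$

satisfies (1.2) with constant $m$, and $f^*=-2\varepsilon$.

We have $f(x)=x$ whenever $|x-y|\ge\delta$. Indeed, for $x\le y-\delta$ the second entry of the minimum is at least $2\varepsilon\ge x$. On $[y+\delta,1]$, the function $m(x-y)^\alpha-2\varepsilon-x$ is concave and nonnegative at both ends. In particular, all $\varepsilon$-optimal points are within $\delta$ of $y$.

Given $l$, a fixed point $x$ is within $\delta$ of $y$ with probability at most $256/G$. This probability vanishes unless $\varepsilon/4\le x\le5\varepsilon/4$, which holds for at most three values of $l$. The unconditional probability is thus at most $768/((s+1)G)$. Put

$$k=\lfloor sG/1536\rfloor\ge sG/3072 .$$

Compare the run on $f$ with the run on the function $x\mapsto x$, as in Theorem 4.1. The first $k$ trials contain an $\varepsilon$-optimal point with probability less than $1/2$. So, for some $l$ and $y$, the algorithm needs more than $k$ trials.

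(i) Take $G=4^{sN}$ and define $m$ by $\delta=64\varepsilon/G$. Then $m^N=4^N\varepsilon^{N-1}G/64\ge4^N$, so (4.2) holds. Moreover $\varepsilon W=4^NG/64$.

Let $x$ be the centre of a cell counted in $\nu_j$, $j<J$. Either $f(x)=x$ or $x\le2\varepsilon$, and in both cases $x\le13m\omega_j$. Hence $\nu_j\le14m2^{j(1-\alpha)}$, and

$$\mu\le S\le56\,mW^{1-\alpha}=56\,\varepsilon W\le4^NG .$$

The function $t\mapsto t(2+\log_2(1+W/t))$ is increasing, and $W\le4^s\cdot4^NG$. So $\mu\ell\le(2s+3)4^NG$. Therefore $sS+\mu\ell\le4^{N+1}sG\le3072\cdot4^{N+1}k$.

(ii) Take $G=4^s$, $N=1+2s/l\in[2,3]$ and $m=(1+2\varepsilon)(1-y)^{-\alpha}$. Then $\varepsilon^{N-1}=1/G$, so (4.2) holds. Since $\varepsilon\le1/64$,

$$m\le(1+2\varepsilon)(1-\varepsilon)^{-1/2}\le1+3\varepsilon .$$

For $P=\{y,1\}$ we get $L_{m,P}\ge1-m\ge-3\varepsilon=z(P)-\varepsilon$, so $n\le2$. As $W^{1-1/N}=m^{N-1}G$, it follows that $G\le\Psi\le24G$. Hence $k\ge c\,\Psi\log_2\Psi$, and $\Psi\to\infty$ with $s$. □

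By part (i), the factor $\ell(\log_2\ell)^2$ in (3.5) cannot be replaced by one of order $o(\ell)$ for any algorithm ignorant of $m$ and $\varepsilon$.

The order in part (ii) is attained by a method with equal quotas, in the spirit of [13]. Delete rule (a) from EQ, and take $q_j=\lfloor K/(p+1)\rfloor$ for $j\le2p$ and $q_j=0$ afterwards. This variant does not use $N$. Let $D\ge2$, so that $\Psi\ge W^{1/2}$, and consider the first stage with $p=J$ or $K/(p+1)\ge\max\{S,\Psi\}$. In that stage $J\le2p$, and $q_j\ge\nu_j$ for $p\le j<J$. So rule (b) chooses all low cells until depth $J$ is reached. The certificate argument in Theorem 3.5, together with (2.2) and Corollary 3.3, gives $T\le C\Psi\log_2(2\Psi)$.

## 5 Conclusion

The convergence theorem of [9] requires a reliability parameter above an unknown threshold and gives no rate. We have shown that the parameter can be fixed once and for all if the estimate of the Hölder constant is backed by a small quota of cells. The resulting algorithm determines all global minimizers of every function satisfying (1.2).

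For $Nd>1$ it reaches each accuracy in $O(\Psi)$ trials. On an interval, and on a cube with the maximum norm, this is the optimal worst-case order for each certificate size $n\ge2$, whether or not the constant is known. On an interval, withholding the exponent $N\in[2,3]$ as well as $m$ and $\varepsilon$ costs exactly one logarithmic factor.

Two questions are not settled here. One is the optimal order in other norms when $d\ge2$, where we have proved only the upper bound. The other is how far the factor $(\log_2\ell)^2$ in (3.5) can be reduced. All our bounds count trials only, and we have made no numerical experiments.
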